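\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\MR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{Closed-Loop Discrete-Time Lossless Convexification under Matched Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete-Time Lossless Convexification (DT-LCvx) bounds the number of grid points at which one convex plan violates a non-convex input constraint. A controller that re-plans at every step applies only first inputs, and a fixed fraction of these may be violations. This paper gives a closed-loop guarantee for linear plants driven by Gaussian white noise. Suppose that the noise enters every input direction and that the convex planning problems, apart from their initial states, are fixed in advance. Then the number of violating steps over a flight time $t_f$ has exponential tails, uniformly in the number $N$ of grid points. As $N\to\infty$, its mean is at most $2\kappa^2t_f$ plus an explicit term linear in $\kappa$, the ratio of input authority to noise intensity. The constant $2$ is optimal. The result covers pointing and dual-mode constraints in any dimension, allows convex state constraints, and needs no controllability or transversality condition. For dual-mode inputs, the noise condition is also necessary for such a guarantee.
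\end{abstract}

\section{Introduction}

Convex programs can be solved reliably enough to run inside a guidance loop \cite{malyuta2022}. Actuators, however, often have non-convex input sets: an engine may be off or running above a minimum thrust, with nothing in between. Lossless Convexification (LCvx) replaces such a set by a convex one and shows that optimal inputs still lie in the original set.

In continuous time, LCvx is known for thrust bounds \cite{acikmese2007}, pointing constraints \cite{acikmese2013}, and semi-continuous or discrete inputs \cite{malyuta2020,harris2021,arenas2025}. Sampling introduces violations, and DT-LCvx counts them. Luo, Echigo and A\c{c}{\i}kme\c{s}e \cite{luo2024} bound their number by $n_x-1$ for annular constraints, after a small perturbation of the dynamics, where $n_x$ is the state dimension. Luo, Spada and A\c{c}{\i}kme\c{s}e \cite{luo2025} obtain $n_x-1$ for pointing constraints. They obtain $2n_x-2$ for planar \textit{dual-mode} inputs, which are either zero or in an annular sector, and treat higher dimensions heuristically. These bounds assume controllability and transversality, and exclude state constraints. Other discretizations are studied in \cite{kiami2024,upadhyay2026}.

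The bounds concern a single plan. Under feedback, the plan is recomputed from each measured state and only its first input is used. One violation per plan is then compatible with a violation at every applied input. Rounding methods \cite{sager2012,makarow2024} control the state error that results, but do not say how often rounding is needed. It is classical that dither smooths relay nonlinearities \cite{zames1976} and that certain noisy systems have bang-bang optimal feedback \cite{benes1980}. To our knowledge, no grid-independent count of closed-loop violations has been available.

\textbf{Contributions:} We consider linear plants with Gaussian white noise of fixed intensity, and convex planning problems that are fixed in advance and use a specified tie-breaking rule. The noise is \textit{matched} if it enters every input direction, as an acceleration disturbance does on a lander. For matched noise, the number of violating steps has exponential tails uniformly in $N$ (Theorem~\ref{thm:tail}). Its mean obeys an explicit asymptotic bound whose leading constant is optimal and independent of all dimensions (Theorem~\ref{thm:main}). For dual-mode inputs in two or more dimensions and any unmatched noise, some planner produces order $N$ violations (Theorem~\ref{thm:necessary}).

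Two consequences follow for matched noise (Theorem~\ref{thm:loss}). The implementable closed loop is within $O(N^{-1/2})$ of the relaxed one in total variation. For smooth convex state costs, optimal non-convex feedback costs only $O(N^{-2})$ more than optimal relaxed feedback.

The main observation is that a violation forces the optimal feedback to collapse a direction of the state space. Violations are thus counted by a divergence, which is limited by the entropy that the noise supplies. The link between divergence and face dimension is known for projections in statistics \cite{meyer2000}, where it is combined with Stein's integration by parts \cite{stein1981}. We also use Khas'minskii's moment argument \cite{khas1959} and an entropy balance in the spirit of F\"ollmer \cite{follmer1985}.

\textbf{Notation:} The Euclidean norm is $\|\cdot\|$, and $\|Y\|_2=(\E\|Y\|^2)^{1/2}$ for a random vector $Y$. If $Y$ has a positive $C^1$ density $f$, its \textit{score} is $s_Y=\nabla\log f(Y)$. The Jacobian of a map $b$ is $\nabla b$, and $\dv b=\tr\nabla b$. The semidefinite order is $\preceq$.

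\section{Problem formulation}

The plant is
\[
dx=(A_cx+B_cu+z_c)\,dt+\Gamma\,dW,\qquad x(0)=x_{\rm init},
\]
where $x\in\MR^{n_x}$, $u\in\MR^{n_u}$, and $W$ is a standard Brownian motion with filtration $\mathcal F_t$. The input is held constant between the grid points $t_i=ih$, where $h=t_f/N$. Hence $x_{i+1}=Ax_i+Bu_i+z+w_i$, with $A=e^{hA_c}$, $B=\int_0^he^{rA_c}B_c\,dr$ and independent Gaussian $w_i$.

Inputs must lie in a non-convex set $U$. The planning problem at step $i$, with horizon $N_i$, is the following.

\textbf{Problem 1 (P1)}:
\[
\begin{array}{ll}
\underset{\hat x,\hat u}{\text{minimize}}& J_i(\hat x_1,\dots,\hat x_{N_i})+\sum_{j=0}^{N_i-1}\ell_{i+j}(\hat u_j)\\[1ex]
\text{subject to}&\hat x_{j+1}=A\hat x_j+B\hat u_j+z,\quad \hat u_j\in U,\quad \hat x_0=x_i.
\end{array}
\]
The function $J_i$ is convex and lower semicontinuous with values in $(-\infty,\infty]$. It may therefore encode boundary conditions and convex state constraints.

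\textbf{Problem 2 (P2)}: P1 with $U$ replaced by a convex set $V\supseteq U$.

\begin{assumption}[Relaxation]\label{ass:relax}
$V$ is compact and convex, $U\subseteq V$ is closed and nonempty, and each $\ell_i$ is convex, bounded and lower semicontinuous on $V$. For every $p\in\MR^{n_u}$, the function $\ell_i(u)+p^\top u$ attains its minimum over $V$ at some point of $U$. The matrices $B_c$ and $B$ have full column rank.
\end{assumption}

The conditions on the sets and costs hold for both relaxations in \cite{luo2025}, for every $n_u\ge2$. Let $\|\xi\|=1$, $0<\gamma<1$, $0<\rho_{\min}\le\rho_{\max}$ and $\sigma(u)=\max(\|u\|,\rho_{\min})$. After eliminating the slack variable, the cost is $l(\sigma(u))$ with $l$ convex and nondecreasing, and the sets are
\begin{align*}
U_{\rm pt}&=\{\rho_{\min}\le\|u\|\le\rho_{\max},\ \xi^\top u\ge\gamma\|u\|\},&
V_{\rm pt}&=\{\|u\|\le\rho_{\max},\ \xi^\top u\ge\gamma\sigma(u)\},\\
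U_{\rm dm}&=U_{\rm pt}\cup\{0\},&
V_{\rm dm}&=\{\|u\|\le\rho_{\max},\ \xi^\top u\ge\gamma\|u\|\}.
\end{align*}
In both cases $V\setminus U$ lies in $V\cap\{\|u\|\le\rho_{\min}\}$. The cost is constant on this set, and its extreme points belong to $U$. More generally, any compact $U$ with a finite convex cost qualifies: take for $V$ the convex hull of $U$, and for $\ell_i$ the convex envelope of the cost restricted to $U$.

Minimizing P2 over all inputs but the first gives the next problem, with $y=Ax_i+z$.

\textbf{Problem 3 (P3)}:
\[
\underset{u\in V}{\text{minimize}}\quad \ell_i(u)+\Phi_i(y+Bu).
\]
The function $\Phi_i$ is again convex and lower semicontinuous. Ties are broken by minimizing $q(y+Bu)$ over the optimal set, where $q$ is a fixed strictly convex quadratic. This selects a unique input $u_i^*(y)$ whenever P3 is feasible. A \textit{planner} is any deterministic sequence of such problems.

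We call LCvx \textit{valid} at step $i$ if P3 is feasible and $u_i^*\in U$, and \textit{violated} if P3 is feasible and $u_i^*\notin U$. At a valid step the controller applies $u_i^*$. At any other step it applies a \textit{fallback} in $U$, chosen as a measurable function of $x_0,\dots,x_i$. Let $\nu_N$ be the number of violations among steps $1,\dots,N-1$. Step $0$ is deterministic and adds at most one. Steps at which P3 is infeasible are not counted, since P1 is then infeasible too.

\begin{lemma}[LCvx Sufficient Condition]\label{lem:div}
Let Assumption~\ref{ass:relax} hold, and suppose that $\Phi_i$ is $C^2$ with $\epsilon I\preceq\nabla^2\Phi_i\preceq\epsilon^{-1}I$ for some $\epsilon>0$. Then $b(y)=Bu_i^*(y)$ is Lipschitz. Wherever $b$ is differentiable, $-\dv b\ge0$, and LCvx is valid if $-\dv b<1$.
\end{lemma}

\begin{proof}
An input $u\in V$ solves P3 if and only if it minimizes $u'\mapsto\ell_i(u')+p^\top Bu'$ over $V$, where $p=\nabla\Phi_i(y+Bu)$. Write $\Delta$ for the change between two values of $y$. Adding the two optimality conditions gives $\Delta b^\top\Delta p\le0$. Thus
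\[
\epsilon\|\Delta y+\Delta b\|^2\le(\Delta y+\Delta b)^\top\Delta p\le\Delta y^\top\Delta p\le\epsilon^{-1}\|\Delta y\|\,\|\Delta y+\Delta b\|,
\]
so $b$ is Lipschitz. At a point of differentiability, put $P=-\nabla b$ and $M=\nabla^2\Phi_i(y+b)$. The inequality $\Delta b^\top\Delta p\le0$ gives $(Pv)^\top M(v-Pv)\ge0$. Hence $v^\top MPv\ge0$ for all $v$. For any basis $(v_j)$ that is orthonormal with respect to $M$, it follows that $\tr P=\sum_jv_j^\top MPv_j\ge0$.

Suppose that $u^*=u_i^*(y)\notin U$. By Assumption~\ref{ass:relax}, some $u'\in U$ minimizes the same linearized cost, and $d=B(u'-u^*)\ne0$. For $t\in[0,1]$, the input $u^*+t(u'-u^*)$ also minimizes that cost, and it moves $y-td$ to $y+Bu^*$. It therefore solves P3 at $y-td$. Thus $b(y-td)=b(y)+td$, and $Pd=d$. Choosing $v_1$ parallel to $d$ gives $\tr P\ge1$.
\end{proof}

\section{Theoretical guarantee for closed-loop LCvx validity}

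We first remove the smoothness hypothesis and bound the probability of a violation in one solve.

\begin{theorem}\label{thm:one}
Let Assumption~\ref{ass:relax} hold, and let $Y$ have a positive $C^1$ density $f$ with integrable gradient. For every convex lower semicontinuous $\Phi_i$ and every $\bar u\in\MR^{n_u}$,
\[
\PP(\text{LCvx is violated at }y=Y)\le\E\max_{u\in V}s_Y^\top B(u-\bar u).
\]
\end{theorem}

\begin{proof}
Under the hypotheses of Lemma~\ref{lem:div}, the probability is at most
\[
-\int f\,\dv b=\int(b-B\bar u)^\top\nabla f,
\]
which gives the claim.

In general we may assume $\Phi_i\not\equiv\infty$. The envelopes $\inf_{y'}\{\Phi_i(y')+j\|\cdot-y'\|\}$ are convex and Lipschitz for large $j$, and they increase to $\Phi_i$. Mollify the $j$th envelope with uniform error at most $1/j$, and call the result $\phi_j$. The claim holds for $\phi_j+\epsilon q$.

Fix a feasible $y$. By compactness, monotonicity and lower semicontinuity, the minimizers for $\phi_j+\epsilon q$ converge as $j\to\infty$ to the unique minimizer for $\Phi_i+\epsilon q$. As $\epsilon\downarrow0$, the latter converges to the optimal input with least $q$, which is $u_i^*(y)$. Since $U$ is closed, a violation in either limit implies violations for all late approximants. Two applications of Fatou's lemma finish the proof.
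\end{proof}

To use this bound along a trajectory, we need the noise to spread the state in the input directions.

\begin{assumption}[Matched Noise]\label{ass:match}
$B_c=\Gamma K$ for some matrix $K$.
\end{assumption}

Fix any $\bar u$ and set $\kappa=\max_{u\in V}\|K(u-\bar u)\|$. Let $\bar x(t)$ be the noise-free trajectory under the constant input $\bar u$, and put $\Gamma_t=e^{-tA_c}\Gamma$. Then
\[
X(t):=e^{-tA_c}(x(t)-\bar x(t))=\int_0^t\Gamma_r\,(\beta(r)\,dr+dW(r)),
\]
where $\beta=K(u_i-\bar u)$ on $[t_i,t_{i+1})$, so that $\|\beta\|\le\kappa$. Define
\[
S(s,t)=\int_s^t\Gamma_r\Gamma_r^\top dr,\qquad S_t=S(0,t),\qquad D_i=\int_{t_i}^{t_{i+1}}\Gamma_r\,dr.
\]
The process $X$ stays in the reachable subspace of $(A_c,\Gamma)$, on which $S(s,t)$ is positive definite for $s<t$. All densities and inverses below are taken on this subspace.

The predicted next state is an injective affine function of $X(t_i)+D_iKu$, and $D_iK=e^{-t_{i+1}A_c}B$ is injective. So P3 keeps its form in these coordinates. There are thus deterministic sets $E_i$ such that step $i$ is violated exactly when $X(t_i)\in E_i$. Theorem~\ref{thm:one} gives
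\begin{equation}\label{eq:thin}
\PP(Y\in E_i)\le\kappa\|D_i^\top s_Y\|_2 .
\end{equation}
We put $E_N=\emptyset$.

We use two standard properties of scores \cite{blachman1965}. Let $Y'=Y+Z$, where $Z\sim\mathcal N(0,\Sigma)$ is independent of $Y$ and $\Sigma\succ0$. Then
\begin{equation}\label{eq:score}
s_{Y'}=-\E[\Sigma^{-1}Z\mid Y'],\qquad s_{Y'}=\E[s_Y\mid Y'],
\end{equation}
the second whenever $s_Y$ exists and is integrable. For any matrix $M$, the quantity $\|M^\top s_{Y'}\|_2^2$ is therefore at most $\tr(M^\top\Sigma^{-1}M)$ and at most $\|M^\top s_Y\|_2^2$.

\begin{lemma}\label{lem:gram}
There is $C=C(A_c,\Gamma,t_f)$ such that $\tr(\Gamma_r^\top S(s,t)^{-1}\Gamma_r)\le C^2/(t-s)$ whenever $0\le s<t\le t_f$ and $s\le r\le2t-s$.
\end{lemma}

\begin{proof}
For a vector $c$, let $g(\theta)=\Gamma_{s+\theta(t-s)}^\top c$. Each component of $g$ solves the scalar differential equation whose characteristic polynomial is that of $-(t-s)A_c$. These polynomials lie in a compact set, and no solution with unit initial data vanishes on $[0,1]$. By compactness, $\max_{[0,2]}\|g\|^2\le C_1\int_0^1\|g\|^2$ for a uniform $C_1$. Thus $\Gamma_r\Gamma_r^\top\preceq C_1S(s,t)/(t-s)$, and we take $C^2=n_xC_1$.
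\end{proof}

\begin{theorem}\label{thm:tail}
Under Assumptions~\ref{ass:relax} and~\ref{ass:match}, for every $N$, planner and fallback, and every $k\ge0$,
\[
\PP(\nu_N\ge k)\le2^{(1-k)/2}\exp\!\big(\tfrac12(1+\pi C^2)\kappa^2t_f\big).
\]
\end{theorem}

\begin{proof}
By Girsanov's theorem \cite[Sec.~3.5]{ks1991}, $W+\int\beta$ is a Brownian motion under the measure $\QQ$ defined by
\begin{equation}\label{eq:girsanov}
\Lambda=\frac{d\PP}{d\QQ}=\exp\Big(\int\beta^\top dW+\frac12\int\|\beta\|^2dt\Big).
\end{equation}
Since $\E_\QQ\Lambda^2\le e^{\kappa^2t_f}$, every event $F$ satisfies
\begin{equation}\label{eq:transfer}
\PP(F)\le e^{\kappa^2t_f/2}\,\QQ(F)^{1/2}.
\end{equation}
Under $\QQ$, the process $X$ has independent Gaussian increments. By \eqref{eq:thin}, Lemma~\ref{lem:gram} and the triangle inequality,
\begin{equation}\label{eq:return}
\QQ(X(t_j)\in E_j\mid\mathcal F_{t_i})\le\frac{C\kappa h}{\sqrt{t_j-t_i}},\qquad i<j.
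\end{equation}
Apply this successively along each increasing $k$-tuple of steps. Bounding the sum over the gaps by an integral gives
\[
\E_\QQ\binom{\nu_N}{k}\le(C\kappa)^k\int_{\substack{g_1,\dots,g_k>0\\ g_1+\dots+g_k\le t_f}}\frac{dg}{\sqrt{g_1\cdots g_k}}=\frac{(C\kappa\sqrt{\pi t_f})^k}{(k/2)!}.
\]
Now $\sum_{k\ge0}x^k/(k/2)!=e^{x^2}(1+\operatorname{erf}x)\le2e^{x^2}$. Hence $\E_\QQ2^{\nu_N}\le2e^{\pi C^2\kappa^2t_f}$. Markov's inequality and \eqref{eq:transfer} give the claim.
\end{proof}

The constant $C$ depends on the plant and its dimension. To remove it from the leading term, we suppress the control on one short block at a time.

For $\tau\ge h$, divide $[0,t_f]$ into at most $1+t_f/\tau$ blocks $[a,a']$, each of length at most $2\tau$ and with endpoints on the grid. For $s\le t$ let
\[
X^s(t)=X(s)+\int_s^t\Gamma_r\,dW(r).
\]
Let $\nu_a$ count the $t_i\in(a,a']$ with $X(t_i)\in E_i$, and let $\nu^a$ count those with $X^a(t_i)\in E_i$.

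\begin{lemma}\label{lem:block}
Under Assumptions~\ref{ass:relax} and~\ref{ass:match}, $\sum_a|\E\nu_a-\E\nu^a|\to0$ as $\tau\to0$, uniformly in $h\le\tau$, the planner and the fallback.
\end{lemma}

\begin{proof}
Define $\Lambda$ and $\QQ$ by \eqref{eq:girsanov}, with the integrals restricted to $[a,a']$. Then $\E\nu_a-\E\nu^a=\E_\QQ[(\Lambda-1)\nu_a]$. By Theorem~\ref{thm:tail} and its proof, the second moment of $\nu_a$ is uniformly bounded under both measures.

Put $\delta=\tau^{1/4}$. For small $\tau$, the exponential martingale inequality bounds the probability of $|\log\Lambda|>\delta$ by $2e^{-\delta^2/(16\kappa^2\tau)}$ under both measures. On this event use $|\Lambda-1|\le\Lambda+1$, and off it use $|\Lambda-1|\le(e^\delta-1)\Lambda$. The Cauchy--Schwarz inequality gives
\[
\sum_a|\E\nu_a-\E\nu^a|\le(e^\delta-1)\E\nu_N+O\big(\tau^{-1}e^{-\delta^2/(32\kappa^2\tau)}\big)\to0.\qedhere
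\]
\end{proof}

Let $\omega(t)^2=\tr(\Gamma_t^\top S_t^{-1}\Gamma_t)$. By Lemma~\ref{lem:gram}, $\omega(t)\le C/\sqrt t$, so $\omega$ is integrable.

\begin{theorem}[Main Theorem]\label{thm:main}
Fix the plant, $t_f$, $U$ and $V$. Under Assumptions~\ref{ass:relax} and~\ref{ass:match},
\[
\limsup_{N\to\infty}\ \sup\ \E\nu_N\le2\kappa^2t_f+\kappa\int_0^{t_f}\omega(t)\,dt,
\]
where the supremum is over all planners and fallbacks.
\end{theorem}

\begin{proof}
We let $N\to\infty$, then $\tau\to0$, and finally let a cutoff $\epsilon\to0$. All error terms are uniform in the planner and the fallback.

\textit{Step 1: the initial segment.} Let $a_0$ be the first block endpoint with $a_0\ge\epsilon$. By \eqref{eq:transfer} and \eqref{eq:return}, a violation occurs in $(0,a_0]$ with probability $O(a_0^{1/4})$. Since $\E\nu_N^2$ is bounded, this segment contributes $O(a_0^{1/8})$ to $\E\nu_N$. From now on, sums run over blocks with $a\ge a_0$. By Lemma~\ref{lem:block}, it suffices to bound $\sum_a\E\nu^a$.

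\textit{Step 2: from counts to Fisher information.} Fix $\delta>0$. As in \eqref{eq:return}, the steps with $t_i\le a+\delta$ contribute at most $2C\kappa\sqrt\delta$ to $\E\nu^a$. For later steps, \eqref{eq:score} bounds $\|s_{X^a(t_i)}\|_2$ in terms of $\delta$. For $t\in(t_{i-1},t_i]$ we have $D_i=h\Gamma_t+O(h^2)$, so \eqref{eq:score} also gives
\[
\|D_i^\top s_{X^a(t_i)}\|_2\le h\|\Gamma_t^\top s_{X^a(t)}\|_2+O_\delta(h^2).
\]
Average over $t$, insert the result in \eqref{eq:thin}, and sum. Since $\delta$ is arbitrary,
\begin{equation}\label{eq:count}
\E\nu^a\le\kappa\int_a^{a'}\|\Gamma_t^\top s_{X^a(t)}\|_2\,dt+o(1)\qquad(N\to\infty).
\end{equation}

Let $\HH_t(Y)\ge0$ be the relative entropy of the law of $Y$ with respect to $\mathcal N(0,S_t)$, and put
\[
R_t(Y)=s_Y+S_t^{-1}Y,\qquad I_t(Y)=\|\Gamma_t^\top R_t(Y)\|_2^2.
\]
Integration by parts gives $\E[s_YY^\top]=-I$. Hence
\[
\|\Gamma_t^\top s_Y\|_2^2-\omega(t)^2=\E[s_Y^\top\Gamma_t\Gamma_t^\top R_t(Y)]\le\|\Gamma_t^\top s_Y\|_2\sqrt{I_t(Y)},
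\]
and therefore
\begin{equation}\label{eq:relative}
\|\Gamma_t^\top s_Y\|_2\le\omega(t)+\sqrt{I_t(Y)}.
\end{equation}

\textit{Step 3: entropy balance.} For $t\in(a,a')$ off the grid,
\begin{align}
\tfrac{d}{dt}\HH_t(X(t))&=-\tfrac12I_t(X(t))+\E[\beta(t)^\top\Gamma_t^\top R_t(X(t))],\label{eq:e1}\\
\tfrac{d}{dt}\HH_t(X^a(t))&=-\tfrac12I_t(X^a(t)),\label{eq:e2}\\
\tfrac{d}{dt}\HH_{a'}(X^t(a'))&=\E[\beta(t)^\top\Gamma_t^\top R_{a'}(X^t(a'))].\label{eq:e3}
\end{align}
Indeed, the density of $X(t)$ solves
\[
\partial_tf=\tfrac12\dv(\Gamma_t\Gamma_t^\top\nabla f)-\dv\big(f\,\Gamma_t\,\E[\beta(t)\mid X(t)=\cdot\,]\big).
\]
The densities of $X^a(t)$ and $\mathcal N(0,S_t)$ solve this equation without the drift term. The density of $X^t(a')$ solves its analogue without the diffusion term, because $\frac{d}{dt}X^t(a')=\Gamma_t\beta(t)$. Integration by parts yields \eqref{eq:e1}--\eqref{eq:e3}. These operations are justified because each law is a mixture of Gaussians with a common nonsingular covariance, and the mixing mean has Gaussian tails and bounded time derivative.

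The entropies are continuous at grid points. For the right limit in \eqref{eq:e1}, this follows from lower semicontinuity and the chain rule bound $\HH_t(X(t))\le\HH_{t_i}(X(t_i))+\kappa^2(t-t_i)/2$. The same argument applies to \eqref{eq:e2} at $a$. At the remaining endpoints the covariance stays nonsingular.

By \eqref{eq:girsanov}, $\HH_{a_0}(X(a_0))\le\kappa^2a_0/2$. Put $\mathcal I=\int_{a_0}^{t_f}I_t(X(t))\,dt$. The inequality $\kappa\sqrt I\le\kappa^2+I/4$ gives
\[
\mathcal B:=\HH_{a_0}(X(a_0))+\kappa\int_{a_0}^{t_f}\sqrt{I_t(X(t))}\,dt\le\kappa^2t_f+\mathcal I/4.
\]
Integrating \eqref{eq:e1} gives $\mathcal I/2\le\mathcal B$. Thus $\mathcal I\le4\kappa^2t_f$ and
\begin{equation}\label{eq:budget}
\mathcal B\le2\kappa^2t_f.
\end{equation}

\textit{Step 4: transfer to the blocks.} Let $t\in(a,a')$ and $Y=X^t(a')$. By \eqref{eq:score},
\[
R_{a'}(Y)=\E\big[R_t(X(t))+S_{a'}^{-1}Y-S_t^{-1}X(t)\,\big|\,Y\big].
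\]
Since $t\ge\epsilon$ and $a'-t\le2\tau$, we have $\|S_{a'}^{-1}Y-S_t^{-1}X(t)\|_2=O_\epsilon(\sqrt\tau)$. The right side of \eqref{eq:e3} is therefore at most $\kappa\sqrt{I_t(X(t))}+O_\epsilon(\sqrt\tau)$. Integrate \eqref{eq:e2} and \eqref{eq:e3}, noting that $X^{a'}(a')=X(a')$:
\[
\frac12\int_a^{a'}I_t(X^a(t))\,dt\le\HH_a(X(a))-\HH_{a'}(X(a'))+\int_a^{a'}\Big(\kappa\sqrt{I_t(X(t))}+O_\epsilon(\sqrt\tau)\Big)dt.
\]
The entropies telescope, and \eqref{eq:budget} gives
\[
\sum_a\int_a^{a'}I_t(X^a(t))\,dt\le4\kappa^2t_f+O_\epsilon(\sqrt\tau).
\]
By \eqref{eq:count}, \eqref{eq:relative} and the Cauchy--Schwarz inequality,
\[
\sum_a\E\nu^a\le\kappa\int_0^{t_f}\omega\,dt+\kappa\sqrt{4\kappa^2t_f^2+O_\epsilon(\sqrt\tau)}+o(1).
\]
Taking the three limits proves the theorem.
\end{proof}

For dual-mode inputs, Assumption~\ref{ass:match} is exactly the condition under which the expected count is bounded for all planners.

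\begin{theorem}\label{thm:necessary}
Take $U_{\rm dm}$, $V_{\rm dm}$ and $\ell_i=l\circ\sigma$, with $n_u\ge2$ and $B_c$ of full column rank. If Assumption~\ref{ass:match} fails, there are planners and fallbacks with $\liminf_{N\to\infty}\E\nu_N/N>0$.
\end{theorem}

\begin{proof}
Choose $c$ with $c^\top\Gamma=0$ and $c^\top B_c\ne0$. The unit vectors $v$ with $\xi^\top v=\gamma$ span $\MR^{n_u}$, so one of them has $c^\top B_cv\ne0$. For large $N$, the matrix $B$ is injective and $\lambda=\rho_{\min}c^\top Bv$ has exact order $h$. Choose $p$ with $B^\top p=\xi-\gamma v$. Then $p^\top Bu\ge0$ on $V_{\rm dm}$, with equality exactly on the ray through $v$.

Let $\bar x_i$ be the noise-free trajectory under the input $\rho_{\min}v/2$. Let $\Phi_i(y)=p^\top y$ if $c^\top y=c^\top\bar x_{i+1}$, and $\Phi_i(y)=\infty$ otherwise. Put
\[
d_i=x_i-\bar x_i,\qquad\theta_i=\tfrac12-c^\top Ad_i/\lambda.
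\]
The constraint in P3 reads $c^\top Bu=\lambda\theta_i$. If $0<\theta_i<1$, the input $\theta_i\rho_{\min}v$ is feasible and minimizes both terms of the cost. It is then the unique solution, and step $i$ is violated.

As fallback, use $\rho_{\min}v$ if $\theta_i>1/2$ and $0$ otherwise. Then $\hat\theta_i=c^\top Bu_i/\lambda$ equals either $\theta_i$ or $\mathbf 1_{\{\theta_i>1/2\}}$, and
\[
\theta_{i+1}=\tfrac12+\theta_i-\hat\theta_i-\delta_i,\qquad\delta_i=c^\top\big(w_i+(A-I)d_{i+1}\big)/\lambda.
\]
Since $c^\top\Gamma=0$, the Gaussian variable $c^\top w_i$ has variance $O(h^3)$. Also $A-I=O(h)$, and the inputs are bounded. So there is $t_*>0$ such that, for all large $N$, with probability at least $1/2$ we have $|\delta_i|\le1/8$ for all $t_i\le t_*$.

On this event, induction from $\theta_0=1/2$ gives $\theta_i\in[-1/8,9/8]$. Moreover, $\theta_i\notin(0,1)$ implies $\theta_{i+1}\in[1/4,3/4]$. At least every second step before $t_*$ is therefore violated.
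\end{proof}

We next measure what the remaining violations cost. The \textit{relaxed loop} applies $u_i^*$ whenever P3 is feasible, and the fallback otherwise. For convex $m$ and $g$ with Lipschitz gradients, let $\mathcal J_U$ and $\mathcal J_V$ be the infima of
\[
\E\Big[m(x_N)+h\sum_{i=0}^{N-1}\big(\ell(u_i)+g(x_i)\big)\Big]
\]
over feedback laws with values in $U$ and in $V$, respectively.

\begin{theorem}\label{thm:loss}
Let Assumptions~\ref{ass:relax} and~\ref{ass:match} hold.
\begin{enumerate}
\item[(a)] The probabilities of any measurable set of state paths under the closed loop and the relaxed loop differ by at most $\kappa\sqrt{h(1+\E\nu_N)}=O(N^{-1/2})$.
\item[(b)] If $\ell_i=h\ell$, then $0\le\mathcal J_U-\mathcal J_V=O(N^{-2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Along a given path the two feedback laws differ only at violations, where $\beta$ changes by at most $2\kappa$. By Girsanov's theorem, the relative entropy of the closed loop with respect to the relaxed loop is at most $2\kappa^2h(1+\E\nu_N)$. Apply Pinsker's inequality and Theorem~\ref{thm:tail}.

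(b) The relaxed value functions satisfy $\mathcal V_N=m$ and
\[
\mathcal V_i(x)=hg(x)+\min_{u\in V}\{h\ell(u)+\Phi_i(Ax+z+Bu)\},\qquad\Phi_i(y)=\E\mathcal V_{i+1}(y+w_i).
\]
They are convex, so this recursion defines a planner. Expectations and minima preserve concavity. Hence $\mathcal V_i-L_i\|\cdot\|^2/2$ is concave, with $L_i=\|A\|^2L_{i+1}+O(h)$. Since $\|A\|\le e^{h\|A_c\|}$, all $\nabla\Phi_i$ have a Lipschitz constant $L$ independent of $N$.

At a violation, use as fallback a measurable choice of minimizer in $U$ of $h\ell(u)+\nabla\Phi_i(y+Bu_i^*)^\top Bu$. The input $u_i^*$ gives the same linearized value, by Assumption~\ref{ass:relax}. The objective of P3 therefore rises by at most $\frac L2\|B\|^2(\operatorname{diam}V)^2=O(h^2)$. Telescoping the recursion shows that this feedback costs at most $\mathcal J_V+O(h^2)(1+\E\nu_N)$. Theorem~\ref{thm:tail} completes the proof.
\end{proof}

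\begin{remark}
The bounds are informative when $\kappa^2h$ is small, that is, when the noise accumulated in one period exceeds the effect of the input over that period. They concern the applied inputs. They do not assert that an entire plan solves P1, or that P2 stays feasible.
\end{remark}

\section{Analytical examples}

\subsection{Sharpness for an on-off thruster}

Consider $dx=(u-\kappa)\,dt+dW$ with $x_{\rm init}=0$, $U=\{0,2\kappa\}$, $V=[0,2\kappa]$, $\ell_i=0$ and $\Phi_i(y)=y^2$. With $\bar u=\kappa$ we have $X=x$, $\omega(t)=t^{-1/2}$ and $E_i=(-\kappa h,\kappa h)$ for $i<N$. At valid steps, $\beta=-\kappa\operatorname{sign}x_i$. We claim that, for every fallback,
\begin{equation}\label{eq:sharp}
2\kappa^2t_f\le\liminf_{N\to\infty}\E\nu_N\le\limsup_{N\to\infty}\E\nu_N\le2\kappa^2t_f+2\kappa\sqrt{t_f}.
\end{equation}
Letting $\kappa$ grow shows that the constant $2$ in Theorem~\ref{thm:main} cannot be lowered.

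Only the first inequality needs proof. The density $f_t^a$ of $X^a(t)$ is a mixture of heat kernels, and $\frac{d}{dt}\E|X^a(t)|=f_t^a(0)$. As $N\to\infty$, a Riemann sum gives
\[
\E\nu^a=2\kappa\int_a^{a'}f_t^a(0)\,dt+o(1)=2\kappa\big(\E|X^a(a')|-\E|X(a)|\big)+o(1),
\]
uniformly in the law of $X(a)$. Summing over all blocks and dropping $\E|X(t_f)|\ge0$, we obtain
\[
\sum_a\E\nu^a\ge2\kappa\sum_a\E\big[|X^a(a')|-|X(a')|\big]-o(1).
\]
The bracket is always at least $-\kappa(a'-a)$. For small $\tau$, it equals $\kappa(a'-a)$ if $|X(a)|>\tau^{1/4}$ and $|W-W(a)|\le\tau^{1/4}/2$ on the block. By \eqref{eq:transfer}, the probability of this event tends to one as $\tau\to0$, uniformly for $a\ge\epsilon$. Lemma~\ref{lem:block} now gives \eqref{eq:sharp}.

The order in Theorem~\ref{thm:loss}(b) is attained by the same plant. Take $m(x)=x^2$, $\ell=g=0$ and $\kappa\sqrt{t_f}\le1/10$. The functions $\Phi_i$ are even and convex, and $\mathcal V_i(x)=\Phi_i(\max(|x|-\kappa h,0))$. Differentiating twice shows that $\Phi_0''(y)/2$ is the probability that the relaxed loop started from $x_1=y+w_0$ has no violation. By \eqref{eq:transfer} and \eqref{eq:return} with $C=1$, this probability exceeds $1/2$. Hence $\mathcal J_U-\mathcal J_V\ge\Phi_0(\kappa h)-\Phi_0(0)\ge\kappa^2h^2/2$.

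\subsection{Planners that depend on the past}

Suppose that $\Phi_i$ may depend on the history up to $t_{i-1}$. Given this history, $X(t_i)$ is Gaussian with covariance $S(t_{i-1},t_i)$. Then \eqref{eq:thin} and Lemma~\ref{lem:gram} give $\E\nu_N\le C\kappa\sqrt{Nt_f}$, so the fraction of violating steps still vanishes.

This order is attained. For the thruster above, take $\Phi_i(y)=(y-\E[x_i\mid\mathcal F_{t_{i-1}}])^2$. Step $i$ is violated exactly when $|w_{i-1}|<\kappa h$, so $\E\nu_N\sim\kappa\sqrt{2Nt_f/\pi}$. The hypothesis that the planner is fixed in advance therefore cannot be dropped from Theorems~\ref{thm:tail} and~\ref{thm:main}.

\subsection{Landing with control in $\MR^3$}

The landing model of \cite{luo2025} satisfies Assumption~\ref{ass:match} when each acceleration component carries white noise of intensity $\varsigma>0$, that is, when $\Gamma=\varsigma B_c$. With $\bar u=0$ we have $\kappa=\rho_{\max}/\varsigma$. Without drag, each axis is a double integrator and contributes $4/t$ to $\omega(t)^2$. Theorem~\ref{thm:main} gives
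\[
\limsup_{N\to\infty}\E\nu_N\le2\kappa^2t_f+4\kappa\sqrt{3t_f}.
\]
This holds for the dual-mode set with a circular pointing cone, with any convex glide-slope or speed constraints, and without perturbing $A$.

\section{Conclusion}

This paper extended DT-LCvx from single plans to feedback. For linear plants with matched Gaussian noise and convex planners fixed in advance, the number of violating steps has exponential tails uniformly in the grid. Its mean obeys an explicit asymptotic bound with optimal leading term $2\kappa^2t_f$. For dual-mode inputs in two or more dimensions, matching is also necessary for a bound valid for all planners. Whether narrower classes of planners admit better bounds under weak or unmatched noise remains open.

\begin{thebibliography}{99}
\bibitem{malyuta2022} D. Malyuta et al., ``Convex optimization for trajectory generation,'' \emph{IEEE Control Syst. Mag.}, vol. 42, no. 5, pp. 40--113, 2022.
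\bibitem{acikmese2007} B. A\c{c}{\i}kme\c{s}e and S. Ploen, ``Convex programming approach to powered descent guidance for Mars landing,'' \emph{J. Guid. Control Dyn.}, vol. 30, no. 5, pp. 1353--1366, 2007.
\bibitem{acikmese2013} B. A\c{c}{\i}kme\c{s}e, J. M. Carson, and L. Blackmore, ``Lossless convexification of nonconvex control bound and pointing constraints of the soft landing optimal control problem,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 21, no. 6, pp. 2104--2113, 2013.
\bibitem{malyuta2020} D. Malyuta and B. A\c{c}{\i}kme\c{s}e, ``Lossless convexification of optimal control problems with semi-continuous inputs,'' \emph{IFAC-PapersOnLine}, vol. 53, no. 2, pp. 6843--6850, 2020.
\bibitem{harris2021} M. W. Harris, ``Optimal control on disconnected sets using extreme point relaxations and normality approximations,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 12, pp. 6063--6070, 2021.
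\bibitem{arenas2025} F. Arenas-Uribe, H. A. Poonawala, and J. B. Hoagg, ``Geometric conditions for lossless convexification in linear optimal control with discrete-valued inputs,'' arXiv:2511.07711, 2025.
\bibitem{luo2024} D. Luo, K. Echigo, and B. A\c{c}{\i}kme\c{s}e, ``Revisiting lossless convexification: Theoretical guarantees for discrete-time optimal control problems,'' arXiv:2410.09748, 2024.
\bibitem{luo2025} D. Luo, F. Spada, and B. A\c{c}{\i}kme\c{s}e, ``Discrete-time lossless convexification for pointing constraints,'' arXiv:2501.06931, 2025.
\bibitem{kiami2024} S. Kiami, ``Lossless convexification for linear systems with piecewise linear controls,'' arXiv:2411.18004, 2024.
\bibitem{upadhyay2026} V. Upadhyay, S. Ganguly, and D. Chatterjee, ``Exact solutions to a class of constrained optimal control problems via lossless convexification for digital control,'' arXiv:2607.12109, 2026.
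\bibitem{sager2012} S. Sager, H. G. Bock, and M. Diehl, ``The integer approximation error in mixed-integer optimal control,'' \emph{Math. Program.}, vol. 133, pp. 1--23, 2012.
\bibitem{makarow2024} A. Makarow and C. Kirches, ``Fast switching in mixed-integer model predictive control,'' arXiv:2411.19300, 2024.
\bibitem{zames1976} G. Zames and N. A. Shneydor, ``Dither in nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 21, no. 5, pp. 660--667, 1976.
\bibitem{benes1980} V. E. Bene\v{s}, L. A. Shepp, and H. S. Witsenhausen, ``Some solvable stochastic control problems,'' \emph{Stochastics}, vol. 4, pp. 39--83, 1980.
\bibitem{meyer2000} M. Meyer and M. Woodroofe, ``On the degrees of freedom in shape-restricted regression,'' \emph{Ann. Statist.}, vol. 28, no. 4, pp. 1083--1104, 2000.
\bibitem{stein1981} C. M. Stein, ``Estimation of the mean of a multivariate normal distribution,'' \emph{Ann. Statist.}, vol. 9, no. 6, pp. 1135--1151, 1981.
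\bibitem{khas1959} R. Z. Khas'minskii, ``On positive solutions of the equation $\mathfrak{A}u+Vu=0$,'' \emph{Theory Probab. Appl.}, vol. 4, pp. 309--318, 1959.
\bibitem{follmer1985} H. F\"ollmer, ``An entropy approach to the time reversal of diffusion processes,'' in \emph{Stochastic Differential Systems}, Lecture Notes Control Inf. Sci., vol. 69, Springer, 1985, pp. 156--163.
\bibitem{blachman1965} N. M. Blachman, ``The convolution inequality for entropy powers,'' \emph{IEEE Trans. Inf. Theory}, vol. 11, no. 2, pp. 267--271, 1965.
\bibitem{ks1991} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.
\end{thebibliography}
\end{document}
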